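\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}
\title{Heavy tails induced by traffic control on lattice networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how long the queues are in the free-flow phase of the congestion model of De Martino,
Dall'Asta, Bianconi and Marsili, in which nodes above a threshold may refuse packets.
Mean field theory predicts exponential tails. We prove that on the infinite lattice $\mathbb{Z}^d$
this fails as soon as the load enters the mean field hysteresis interval.
For a large threshold and loads in an initial part of that interval, a free-flow state exists and
the probability that a queue exceeds $u$ times the threshold is $\exp[-\Theta(\ln^d u)]$.
The tail is thus of power-law type in one dimension and of lognormal type in two.
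If moreover the absorption probability is close to one, there are successive windows of the load in
which the exponent of the logarithm is $d,d-1,\dots,1$.
\end{abstract}

\maketitle

Ethernet traces recorded at Bellcore between $1989$ and $1992$ showed bursts of traffic on a very wide
range of time scales \cite{LTWW}, and broad fluctuations were reported soon afterwards for Internet
round-trip times \cite{C94}. They are usually attributed to a heavy-tailed demand \cite{CB97}, or to a
load close to a critical point \cite{crit}. Protocols are a third possible source. Retransmissions, for
instance, can turn light-tailed file sizes into power-law delays \cite{JT}. It is natural to wonder
whether congestion control can do the same to queue lengths, as a collective effect of many identical
routers.

In statistical physics, the study of traffic-aware routing was stimulated by the simulations of
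Echenique et al. \cite{EGM05}. De Martino, Dall'Asta, Bianconi and Marsili explained them with a model
of random walkers which can be refused by loaded nodes \cite{DDBM,DDBM2}. Their mean field solution on
regular graphs has a hysteresis interval, where free flow and congestion coexist, and it gives
exponential tails to all uncongested queues. The rigorous results closest to our question concern
other models. Interference queueing networks on $\mathbb{Z}^d$ have exponential tails \cite{BS20}.
Finite multiclass networks with a stable fluid limit and light-tailed inputs have all polynomial
moments \cite{DM95}. Gamarnik and Meyn designed a scheduling rule for four buffers under which the
total queue $n$ nevertheless has $\mathbb{E}\,n^{\ln n}=\infty$ \cite{GM}.

In this Letter, we show that on infinite lattices the threshold rule of \cite{DDBM} produces heavy tails
by itself, starting exactly at the lower end of the hysteresis interval. For large thresholds and open
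ranges of the load, we construct the free-flow state and determine the logarithm of its tail up to a
constant factor. The cause is a rare jam of linear size $L$. It is removed one layer at a time while the
inner queues keep growing, so that they reach a length exponential in $L$.

Each node $x\in\mathbb{Z}^d$ holds $n_x$ packets and creates new ones at rate $p\in(0,1)$. A nonempty
node offers a packet, at rate one, to a uniformly chosen neighbor $y$. If $y$ is {\em full}, meaning
$n_y\ge n^*$ for a given integer $n^*\ge1$, it refuses with probability $\bar\eta\in(0,1]$ and the
packet stays at $x$. An accepted packet is absorbed with probability $\mu\in(0,1]$, and otherwise joins
the queue of $y$. Put $\alpha=1-\bar\eta$, $f_x=\ind\{n_x<n^*\}$ and $a_x=\alpha+\bar\eta f_x$, and let
$\langle\cdot\rangle_x$ be the average over the neighbors of $x$. The drift of $n_x$ is
\begin{equation}\label{drift}
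v_x=p+(1-\mu)a_x\langle \ind_{n>0}\rangle_x-\ind_{n_x>0}\langle a\rangle_x ,
\end{equation}
and it lies in $[-1,2]$. A stationary state is an invariant probability measure under which all queues
are finite. The hysteresis interval found in \cite{DDBM} for $n^*\to\infty$ is $\alpha\mu\le p\le\mu$.

The results involve the loads
\begin{align*}
p_j^-&=1-(1-\alpha\mu)\frac{d+j}{2d},\\
p_j^+&=\mu-\bar\eta\,\frac{d+j-1}{2d}.
\end{align*}
Note that $p_d^-=\alpha\mu$. The letters $c,C$ denote positive constants, which may change from line to
line but never depend on $n^*$ or $u$.

{\em Theorem.} {\em i)} If $p<\alpha\mu$, the tail of $n_0$ is exponentially bounded in every stationary
state.\\
{\em ii)} If $0\le j\le d$ and $p>p_j^-$, then for any $n^*$ every stationary state $\nu$ satisfies
\begin{equation}\label{lower}
\nu(n_0\ge un^*)\ge \exp(-Cn^*\ln^j u),\qquad u\ge2 .
\end{equation}
In particular there is no stationary state for $p>p_0^-$.\\
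{\em iii)} There is $g_0=g_0(d,\mu,\bar\eta)>0$ with the following property. Suppose that $j=d$ and
$p<\alpha\mu+g_0$, or that $1\le j\le d$ and $p<p_j^+$. Then, for all large enough $n^*$, the initially
empty network converges in law to a stationary state $\nu$, and
\begin{equation}\label{upper}
\nu(n_0\ge un^*)\le \exp(-cn^*\ln^j u),\qquad u\ge2 .
\end{equation}

Let $n^*$ be large. For every $\mu$ and $\bar\eta$ the two bounds match, with $j=d$, when
$\alpha\mu<p<\alpha\mu+g_0$. If $1-\mu<\bar\eta/(2d)$, all the windows $p_j^-<p<p_j^+$ are nonempty, and in
the $j$-th window they match with exponent $j$. For $j=1$ the tail lies between two power laws, in any
dimension. At $\mu=1$ one has $p_j^+=p_{j-1}^-$, so all loads but $d+1$ are classified. As $p$ grows the
tail is first exponential, then has exponents $d,\dots,1$, and free flow ends at $p=1-\bar\eta/2$.

We use two standard tools. The first is monotonicity \cite{CT85}. Run two configurations $n\le n'$ with
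the same creations, offers and random numbers. An offer from $x$ to $y$ can succeed in $n$ alone only if
$n_y<n'_y$, and in $n'$ alone only if $n_x=0<n'_x$. So the order is preserved, and the law of the
initially empty network increases with time. If it obeys (\ref{upper}) along a sequence of times tending
to infinity, it converges, and the limit is stationary by the Feller property.

The second is Meyer's theorem \cite{M71}: counting processes without common jumps, with continuous
unbounded compensators, become independent Poisson processes $\Pi$ of rate one when each is time-changed
by its compensator. We apply it to the counts of the transitions of each type (creation at $x$,
absorption from $x$, transfer $x\to y$) in disjoint bounded time intervals. Each count is continued after
its interval by an independent Poisson process. A queue is affected by $4d+2$ types, each of rate at
most one.

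The first two statements are the simple ones. At a full node the arrival rate is at most
$p+(1-\mu)\alpha$ and the departure rate is at least $\alpha$. Balancing the flux between $n$ and $n+1$
gives $\alpha\,\nu(n_0=n+1)\le[p+(1-\mu)\alpha]\,\nu(n_0=n)$ for $n\ge n^*$, which proves {\em i)}.

For {\em ii)}, let $g=p-p_j^-\in(0,1)$. By (\ref{drift}), a full node with at least $d+j$ full neighbors
has $v_x\ge g$. Consider the nested sets
\[
G_m=[-(L-m),L-m]^j\times\{0,1\}^{d-j},\quad 0\le m\le L .
\]
Each node of $G_{m+1}$ has $d+j$ neighbors in $G_m$. Choose $H$ such that, with probability at least
$1/2$, $|\Pi(s)-s|\le(gs/2+H)/(4d+2)$ for all $s$. Start from $\nu$, and require that during a time $n^*$
each node of $G_0$ makes no offer and creates at least $(H+3)n^*$ packets. Reset the time to zero, and
require the bound on $\Pi$ for all types affecting $G_0$. Together these events have probability at least
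$\exp(-Cn^*L^j)$, and they imply
\[
n_x(t)\ge 3n^*+\int_0^t (v_x-g/2)\,ds ,\qquad x\in G_0,
\]
up to time $t_L$, where $t_m=\beta^mn^*$ and $\beta=(1+g)/(1+g/2)$. Thus $G_0$ is full until $t_0$. If
$G_m$ is full until $t_m$, a node of $G_{m+1}$ has $n_x(t_m)\ge gt_m/2$, and afterwards
$n_x(t)\ge3n^*+(1+g)t_m-(1+g/2)t$. It is therefore full until $t_{m+1}$. By induction
$n_0(t_{L-1})\ge g\beta^{L-1}n^*/2$, which exceeds $un^*$ for some $L\le C\ln u$. This proves
(\ref{lower}).

Statement {\em iii)} is much more delicate. The same argument, with all $G_m$ equal to the whole graph,
shows that no finite torus has a stationary state for $p>\alpha\mu$. On the infinite lattice, each jam has
an exponentially long time in which to meet others. We control these encounters in an automaton which
dominates the network. Fix integers $A\ge1$ and $1\le j\le d$. Let $\xi_x(t)$, $x\in\mathbb{Z}^d$,
$t\in\mathbb{Z}$, be i.i.d.\ nonnegative integers with $\Prob(\xi\ge m)\le\epsilon^m$. A site is
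{\em active} if $X_x>0$, and {\em pushed} if it has at least $d+j$ active neighbors. The rule is
\begin{equation}\label{aut}
X_x(t+1)=\big[X_x(t)-1+\xi_x(t)+A\,\ind\{x\text{ pushed}\}\big]_+ ,
\end{equation}
and it is monotone in $X$.

{\em Proposition.} There are $\epsilon_0,c>0$, depending only on $d$ and $A$, such that if
$\epsilon\le\epsilon_0$ and $X(0)=0$, then $\Prob(X_0(t)\ge u)\le\epsilon^{c\ln^ju}$ for all $t\ge0$ and
$u\ge2$.

Let us first deduce {\em iii)}. Cut time into steps of length $\tau=\delta n^*$. The constants
$\delta\le1/8$ and $\gamma\in(0,1)$ are chosen below. To each type and step attach
\[
\zeta=\Big\lfloor\frac{16d+8}{\gamma\tau}\,\sup_{s\le\tau}|\Pi(s)-s|\Big\rfloor .
\]
These variables are independent, and $\Prob(\zeta\ge m)\le e^{-cmn^*}$ for large $n^*$. A node is
{\em regular} in a step if its $4d+2$ variables $\zeta$ vanish. On any subinterval of the step, the
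increment of $n_x$ then differs from $\int v_x\,dt$ by at most $\gamma\tau/2\le\gamma\tau-1$. In
particular $n_x$ varies by less than $3\tau<n^*/2$.

We will tile the lattice by cubic cells and give each cell an integer $V\ge0$, a function of its queues,
with three properties.
{\em 1)} $V=0$ if the cell is empty, and $V\ge u$ if it has a queue of length at least $un^*$, $u\ge2$.
{\em 2)} In one step $V$ increases by at most $C(1+\sum\zeta)$, the sum running over the types which
affect the cell.
{\em 3)} If all nodes of the cell and of the $2d$ adjacent cells are regular, and fewer than $d+j$
adjacent cells start the step with $V>0$, then $V$ becomes at most $(V-1)_+$.

These properties suffice. Each $\zeta$ is relevant to at most $m$ cells, for a constant $m$, and it is
stochastically smaller than the minimum of $m$ independent geometric variables of ratio $e^{-cn^*/m}$.
Give one of these to each of those cells, and let $\xi$ be a large integer constant times the sum
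received by a cell. The $\xi$ are i.i.d., and we may take $\epsilon=e^{-c'n^*}$ with $c'>0$. For a
constant $A$, properties {\em 2)} and {\em 3)} say that $V$ satisfies (\ref{aut}) with $\le$ in place of
equality. Hence $V\le X$, and the Proposition gives (\ref{upper}).

When $p<p_j^+$, the cells are single nodes. Take $\delta=1/8$, $\gamma=(p_j^+-p)/2$ and
$V=\lceil(n_x-n^*/2)_+/(\gamma\tau)\rceil$. Only {\em 3)} needs checking. A regular neighbor with $V=0$
is never full during the step, so $v_x\le-2\gamma$ whenever $n_x>0$. Either $x$ loses at least
$\gamma\tau$ packets, or it is empty at some moment and ends below $n^*/2$.

For general $\mu$ and $j=d$ we need larger cells, because a jam can be surrounded by nodes that hover at
the threshold, the {\em fickle} nodes of \cite{DDBM}. Choose the side $R$ so that
$\kappa=\cos[\pi/(R+1)]>1-\mu$. On a cell $B$ let $\psi>0$ be the principal Dirichlet eigenvector, so that
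$\langle\psi\rangle_x=\kappa\psi_x$ in $B$ and $\psi=0$ outside, with $\sum\psi_x=1$. Set
\begin{gather*}
\omega=\frac{\bar\eta}{8d},\quad c_0=\omega^{2dR},\quad c_1=\frac{\bar\eta(\kappa-1+\mu)c_0}{4},\\
g_0=\gamma=\frac{c_1}{3R^d},\quad \delta=\frac18\min_B\psi .
\end{gather*}
Define the excess $E_x=(n_x-n^*)_+$ and the deficit $F_x=(n^*-n_x)_+$, and put $E_B=\sum_BE_x$ and
$F_B=\sum_B\psi_xF_x$. We take
\[
V=\begin{cases}
\lceil n^*/(c_1\tau)\rceil+\lceil E_B/(c_1\tau)\rceil, & E_B>c_1\tau,\\
\lceil(4\tau-F_B)_+/(c_1\tau)\rceil, & E_B\le c_1\tau .
\end{cases}
\]
Again {\em 1)} and {\em 2)} are clear. Write $\Delta$ for the increment over a step, and $\bar f_x$ for
the time average of $f_x$. Since $p-\alpha\mu<\gamma$, a regular node which is never empty in the step has
\begin{equation}\label{dn}
\Delta n_x\le\big\{2\gamma+\bar\eta\big[(1-\mu)\bar f_x-\langle\bar f\rangle_x\big]\big\}\tau .
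\end{equation}
Next, consider the final stretch of the step on which $f_x$ is constant. The drift is at most $\gamma$ if
$x$ is full, and it is always at least $-1$. So every regular node has $\Delta E_x\le2\gamma\tau$ and
$\Delta F_x\le(\bar f_x+\gamma)\tau$, and it ends with $E_x\le2\gamma\tau$ if $\bar f_x>0$. A regular node
with $\bar f_x<1$ is never empty, and $\Delta E_x=\Delta n_x+\Delta F_x$ gives
\begin{equation}\label{dE}
\Delta E_x\le\big(3\gamma+2\bar f_x-\bar\eta\langle\bar f\rangle_x\big)\tau .
\end{equation}

To prove {\em 3)}, let an adjacent cell $B'$ have $V=0$. It contains a node $o$ with deficit at least
$4\tau$, so $\bar f_o=1$. Suppose first that some $x\in B\cup B'$ has $\bar f_x<\omega^{m}$, where
$m=|x-o|_1$, and take $m$ minimal. Then $x$ has a neighbor with $\bar f\ge\omega^{m-1}$, and (\ref{dE})
gives $\Delta E_x\le(3\gamma-2\omega^m)\tau\le-c_0\tau$. Since $E_{B'}\le c_1\tau<c_0\tau$, this node lies
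in $B$. Thus $E_B$ starts above $c_1\tau$ and drops by at least $(c_0-2\gamma R^d)\tau\ge c_1\tau$, and
$V$ decreases.

Otherwise $\bar f\ge c_0$ throughout $B$, and the step ends with $E_B\le c_1\tau$. If it started with
$E_B>c_1\tau$, then $V$ has decreased. If a node of $B$ is ever empty in the step, it ends with deficit at
least $n^*/2$, so $F_B\ge4\tau$ and $V=0$. In the remaining case, (\ref{dn}) and the eigenvalue equation
give $\sum\psi_x\Delta n_x\le(2\gamma-4c_1)\tau$, while $\sum\psi_x\Delta E_x\ge-c_1\tau$. Hence
$\Delta F_B\ge c_1\tau$. This establishes {\em 3)}.

We now prove the Proposition, using a hierarchy of boxes. For $j\ge2$, let $h_k=2^{k+1}$; the boxes of
level $k\ge0$ are all the lattice cubes of side $h_k$. For $j=1$, let $h_k=2\cdot20^k$; the boxes are these
cubes together with the {\em $i$-plates}, which have side $h_k$ along the axis $i$ and $10h_k$ along the
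others. Put
\begin{gather*}
b=2^{-d-2},\quad K=4\cdot20^d/b,\quad M=2K+1,\\
D_k=\lambda^{h_k},\quad T_k=D_k^M .
\end{gather*}
The integer $\lambda$ is large in terms of $d$ and $A$, and $\epsilon$ is chosen last. Since
$\ln T_{k+1}\le20Mh_k\ln\lambda$, any fixed power of $T_{k+1}$ is smaller than any fixed positive power of
$\epsilon^{-h_k}$, uniformly in $k$, once $\epsilon$ is small. We use this repeatedly.

A box $P$ of level $0$ {\em fails} at time $t$ if $\xi_x(t)>0$ for some $x\in P$. A failure at time $t$ of a
box $Q$ of level $m$ casts the {\em shadow} $Q\times(t,t+T_{m+1}]$. Now let $P$ have level $k+1$. Its
{\em children} are all the boxes of level $k$ inside it. Let $S$ be the union of the shadows of boxes
inside $P$ of level less than $k$, and put
\[
Y_x(s)=\xi_x(s)+A\,\ind\{(y,s)\in S\text{ for some }|y-x|_1\le1\}.
\]
With $w=D_k^{2M-1}$ and $W=[t-w,t]$, we say that $P$ fails at $t$ if one of the following holds.\\
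(a) For $j\ge2$: at least $2^j$ of the $2^d$ children that tile $P$ fail during $W$. For $j=1$: for some
axis $i$, every slab of $P$ of thickness $h_k$ orthogonal to $i$ contains an $i$-plate of level $k$ that
fails during $W$.\\
(b) There are $K$ failures of children at times in $W$ which are pairwise at least $T_k$ apart.\\
(c) There are an interval $I\subset W$ with $|I|\ge D_kT_k$ and sites $x_s\in P$, $s\in I$, such that
\[
\sum|x_{s+1}-x_s|_1\le|I|,\qquad \sum_{s\in I}Y_{x_s}(s)>|I|/2 .
\]
By induction, the failure at $t$ of a box $P$ of level $k$ depends only on the noise in its {\em support}
$P\times(t-T_k,t]$.

Let $Z^{P,s}$ be the solution of (\ref{aut}) in $P$ which vanishes at time $s$, with all sites outside $P$
counted as active. This is the worst boundary condition: a solution on a larger set which is below
$Z^{P,s}$ on $P$ at some time stays below it.

{\em Lemma.} If a box $P$ of level $k$ does not fail during $[s,t)$, then $Z^{P,s}_x(t)\le\max T_{m+1}$ for
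$x\in P$. The maximum is over the shadows containing $(x,t)$ of boxes inside $P$ of level $m<k$, and it is
zero if there are none.

At level $0$ a site has at most $d$ neighbors outside $P$, so $Z^{P,s}$ stays zero. Assume the Lemma at
level $k$, let $P$ have level $k+1$, and write $X=Z^{P,s}$, $D=D_k$, $h=h_k$. Call a child $Q$ {\em sound}
at time $r$ if $X(r)\le Z^{Q,s'}(r)$ on $Q$ for some $s'\le r$ such that $Q$ does not fail in $[s',r)$.
Soundness is lost only through a failure of $Q$. In a sound child $X\le T_k$, and all active points lie
in $S$.

All children are sound at time $s$. Let $t_0\le t$ be the last time at which they all are. It is enough to
show that $t-t_0\le w$. Indeed, a site in a child which is sound at $t$ then satisfies the bound by
induction. Any other site lies in a child that failed during $[t_0,t)$, hence in a shadow of level $k$.
The absence of (c) at time $t-1$, for constant $x_s$, gives $X_x(t)\le T_k+(A+1)w\le T_{k+1}$ there.

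Suppose then that $t-t_0>w$, and shift time so that $t_0=0$. None of (a), (b), (c) holds for $W=[0,w]$.
From (c),
\begin{equation}\label{height}
X_x(\sigma)\le(A+1)\sigma\quad\text{for } DT_k\le\sigma\le w .
\end{equation}
From (b), the failure times of children in $W$ are covered by $K-1$ intervals of length $T_k$. Each meets
at most two of the $2K-1$ intervals $[D^l,D^{l+1})$, $M+1\le l\le2M-2$. One of the latter, say
$[\sigma_0,D\sigma_0)$, therefore contains no failure of a child. We repair all children during this
interval, in successive {\em rounds}.

Let $\sigma\ge\sigma_0$, $\sigma'=(2A+3)\sigma$ and $\sigma''=(2A+4)\sigma\le D\sigma_0$. Let $U$ be the
union of the children which are sound at $\sigma$. We claim that {\em a child $Q$ is sound at $\sigma''$ if
each of its sites lies in $U$ or has $d-j+1$ neighbors in $U$}.

First, for every active point $(x,r)\in Q\times[\sigma',\sigma'']$ there is an interval $[r_0,r]$, with
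$r_0\ge\sigma$, on which the average of $Y_x$ is at least one. For $x\in U$ take $r_0=r$. If $x\notin U$, it
is pushed only when one of its neighbors in $U$ is active, so from time $\sigma$ on we have
$X_x(\cdot+1)\le[X_x-1+Y_x]_+$. By (\ref{height}) and the absence of (c), $X_x$ cannot stay positive
throughout $[\sigma,r]$. Its last zero before $r$ serves as $r_0$.

Second, suppose that $X>Z^{Q,\sigma'}$ at some site of $Q$ at time $\sigma''$. By monotonicity, such an
inequality is inherited from the same site or a neighbor in $Q$ one step earlier. This gives active points
$(y_r,r)$, $\sigma'\le r\le\sigma''$, with $|y_{r+1}-y_r|_1\le1$. Starting from $r=\sigma''$, take the
interval $[r_0,r]$ attached to $(y_r,r)$, put $x_s=y_r$ on it, and repeat from $r_0-1$ as long as
$r_0>\sigma'$. The resulting sequence covers $[\sigma',\sigma'']$, and each of its jumps is at most the
length of the interval that follows it. It satisfies (c), a contradiction. The claim is proved.

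Such rounds remove corners. Suppose that, up to reflections and translations, $P$ contains a rectangle
$G=\prod_i[1,l_i]$ with all $l_i\ge h$, and that $U$ contains all of $G$ except possibly the corner
$\{x_i>h\text{ for all }i\in J\}$, where $J$ is a set of $d-j+1$ axes. Let $x\in G\setminus U$ minimize
$\sum_{i\in J}x_i$. Take a cube $Q\subset G$ of side $h$ containing $x$, on which $y_i\le x_i$ for $i\in J$.
Each $y\in Q\setminus U$ has its neighbors $y-e_i$, $i\in J$, in $U$, so the claim applies to $Q$. Every
round thus raises the minimum, and $G\subset U$ after $\sum l_i$ rounds.

The children that do not fail during $W$ are sound at $\sigma_0$. For $j=1$, the absence of (a) means that
they cover one slab orthogonal to each axis. What remains of $P$ is contained in $2^d$ corners, which we
remove. For $j\ge2$, fewer than $2^j$ of the tiling cubes are uncovered. By repeatedly passing to a half
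of $P$ that contains at least one and at most half of them, we isolate one of them after halving $P$ along
$j-1$ axes. This cube is a corner; we remove it and repeat. In both cases $U=P$ after $Ch$ rounds, with $C$
depending only on $d$, and one more round makes all children sound. For large $\lambda$ we have
$(2A+4)^{Ch+1}\le D$, so this happens by time $D\sigma_0\le w$. This contradicts the choice of $t_0$ and
proves the Lemma.

It remains to show that failures are rare. Let $q_k$ be the largest probability that a given box of level
$k$ fails at a given time. We prove by induction that
\begin{equation}\label{qk}
q_k\le\epsilon^{bh_k^j},
\end{equation}
starting from $q_0\le C\epsilon\le\epsilon^{1/2}$. If (\ref{qk}) holds up to level $k$, then at level $k+1$
\begin{equation}\label{bc}
\Prob[\text{(b) or (c)}]\le\epsilon^{h_{k+1}^j}.
\end{equation}
Indeed, the failures in (b) have disjoint supports, so (b) has probability at most
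$(T_{k+1}^2q_k)^K\le\epsilon^{2h_{k+1}^j}$.

For (c), fix the first site and the interval $I$, of length $n$. After filling in its jumps, the sequence
is a path of at most $2n$ steps in $\mathbb{Z}^{d+1}$, so there are at most $C^n$ sequences. Since
$\mathbb{E}\,\epsilon^{-\xi/2}\le2$, the probability that one of them has $\sum\xi_{x_s}(s)>n/4$ is at most
$(2C\epsilon^{1/8})^n$. If none does, (c) requires some $m<k$ such that the sequence is within distance one
of shadows of level $m$ at more than $2^{-m}n/(8A)$ times.

Tile space-time by cubes of side $T=T_{m+1}\le n/D_k$, and call a tile bad if it is within distance one of
such a shadow. This event depends on the noise within distance $3T$, and has probability at most
$CT^{d+1}q_m\le\epsilon^{b2^m}$. Cutting the path into pieces of $T$ steps shows that it lies in one of at
most $C^{n/T}$ families of at most $Cn/T$ tiles. That family contains at least $2^{-m}n/(8AT)$ bad tiles,
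of which a fixed fraction depend on disjoint regions. Summing over families and their subsets gives the
bound $C^{n/T}\epsilon^{bn/(CAT)}\le\epsilon^{cD_k}$, with $c$ independent of $\lambda$. Hence (c) has
probability at most $T_{k+1}^4\epsilon^{cD_k}$. Taking $\lambda$ so large that $cD_k\ge2h_{k+1}^d$ for all
$k$, we obtain (\ref{bc}).

For $j\ge2$ the induction is now easily closed. The tiling children fail independently, so
\begin{equation}\label{rec}
q_{k+1}\le(T_{k+1}^2q_k)^{2^j}+\epsilon^{h_{k+1}^j}.
\end{equation}
Put $b_k=b(1+2^{-k})$, so that $(b_k-b_{k+1})h_k^j=bh_k^{j-1}\ge bh_k$. Since
$T_{k+1}^2\le\epsilon^{-bh_k}/2$, the recursion carries the bound $q_k\le\epsilon^{b_kh_k^j}$ from level
$0$ to all levels, and (\ref{qk}) follows.

For $j=1$ a recursion like (\ref{rec}) loses a constant in the exponent at every level, and is of no use.
This is the reason for using all the overlapping slabs in (a). Fix an axis $i$. The {\em height} of an
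$i$-plate is its least $i$-th coordinate. The {\em location} of its failure consists of the time and of the
least values of the other $d-1$ coordinates. A {\em $k$-chain} of length $n$ is a sequence of $n$ failures
of $i$-plates of level $k$, with consecutive heights, whose successive locations differ by at most
$2T_{k+1}$ in each coordinate. Let $\pi_k(n)$ be the probability that there is one with a prescribed first
height and location; it does not depend on $i$. Along with (\ref{qk}) we prove
\begin{equation}\label{chain}
\pi_k(n)\le\epsilon^{\theta_kn},\qquad\theta_k=(1+2^{-k})/6 .
\end{equation}
At level $0$ alternate plates are disjoint, so
$\pi_0(n)\le(5T_1)^{dn}(C\epsilon)^{n/2}\le\epsilon^{n/3}$.

Let $k\ge1$ and $h=h_k$. If a box of level $k$ has side $l$ along an axis and satisfies (a) for that axis,
it contains a $(k-1)$-chain of length greater than $l-h/20$. This has probability at most
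$T_k^d\epsilon^{(l-h/20)/6}$. Together with (\ref{bc}) we get $q_k\le\epsilon^{h/8}$, which gives
(\ref{qk}). Call the failure of an $i$-plate {\em exceptional} if (b) or (c) holds, or if (a) holds for an
axis other than $i$. Since $l=10h$ along those axes, this has probability at most $2\epsilon^h$.

Given a $k$-chain, index it by height and divide it into segments as follows. Choose a maximal set of
exceptional elements whose heights are pairwise at least $h$ apart. Assign each height at distance less
than $h$ from this set to the nearest chosen element, breaking ties downwards. This gives segments of
length less than $2h$. The other elements are not exceptional, and their heights form intervals. The
plates of each interval are disjoint from those of the other intervals and from the chosen plates.

We cut each interval into {\em runs}. Start at its first height $a$. As long as possible, move on to a
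later element of the interval which is at most $h/2$ higher than the current one, and whose location is
within $T_k$ of the current one in each coordinate. If the procedure stops at $a'$, then $[a,a']$ is a run,
and the next run starts at $a'+1$.

A run of length $\ell$ yields a $(k-1)$-chain of length $\ell+h/5$. For each height
$y\in[a+h/20,\,a'+h/4]$, take the last visited element of height at most $y$. It satisfies (a) for the axis
$i$, so its support contains that of a failing plate of level $k-1$ and height $y$. Successive locations of
these failures differ by at most $2T_k$, as required.

The chains obtained from different runs use disjoint sets of noise variables. The small plates with
$y<a'$ lie below the height $a'+h/20$, hence below all those used by later runs. Those with $y\ge a'$ have
supports inside that of the element $a'$, and below the height $a'+h/2$. A later element of the interval
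is either higher than $a'+h/2$ or, by the stopping rule, has support disjoint from that of $a'$.

Now fix the segments, their kinds, and the locations of their first elements. A segment of length $\ell$
forces an exceptional failure, or a $(k-1)$-chain of length $\ell+h/5$, starting at one of at most
$T_{k+1}^C$ places. In both cases this event has probability at most
$T_{k+1}^C\epsilon^{\theta_{k-1}\ell+h/30}$; in the first we use $\ell<2h$ and $\theta_{k-1}\le1/3$. The
van den Berg--Kesten--Reimer inequality \cite{BKR} states that, in a finite product space, the probability
that several events are certified by disjoint sets of variables is at most the product of their
probabilities. It applies because our events involve finitely many $\xi$, truncated at a finite value.
After a segment of length $\ell$, the next first location has at most $(5\ell T_{k+1})^d$ possible values.
Summing over divisions into $r$ segments, we find
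\[
\pi_k(n)\le\epsilon^{\theta_kn}\sum_{r\ge1}
\Big(T_{k+1}^C\,\epsilon^{h/30}\sum_{\ell\ge1}\ell^d\epsilon^{2^{-k}\ell/6}\Big)^r .
\]
The inner sum is at most $C2^{k(d+1)}$, so the bracket is at most $1/2$ for small $\epsilon$, uniformly in
$k$. This proves (\ref{chain}), and (\ref{qk}) holds in all cases.

Finally, let $X$ solve (\ref{aut}) on $\mathbb{Z}^d$ with $X(0)=0$. Then $X\le Z^{P,0}$ on any box $P\ni0$.
If $P$ has level $k$, it fails during $[0,t)$ with probability at most $tq_k$, which tends to zero as
$k\to\infty$. By the Lemma,
\[
\Prob(X_0(t)\ge u)\le\sum_{m:\,T_{m+1}\ge u}T_{m+1}^2\,q_m\le\epsilon^{c\ln^ju},
\]
because $T_{m+1}\ge u$ implies $h_m\ge c\ln u$. This completes the proofs of the Proposition and of the
Theorem.

These results give a precise content, on lattices, to the analogy with bootstrap percolation drawn in
\cite{DDBM}. Here it is free flow that spreads, by the $(d-j+1)$-neighbor rule. The sets $G_m$ are
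rectangular versions of the smallest sets that resist this rule for a given number of rounds, found by
Bollob\'as, Smith and Uzzell \cite{BSU}. Rare regions with exponentially long lives are also the origin of
Griffiths phases in disordered systems \cite{N86}, but here the dynamics creates them with no disorder.
Our hierarchy of failures follows the multiscale method used for noisy cellular automata \cite{G86}. The
stability theorems of Toom \cite{T80} and of G\'acs and T\"orm\"a \cite{GT} concern finitely many states and
islands erased in linear time, and do not cover (\ref{aut}).\\
In conclusion, traffic control on a homogeneous lattice has a cost even while traffic flows freely. Without
control the model is a Jackson network, with geometric queue lengths for all $p<\mu$ \cite{J57}. With
control, no stationary state has an exponential tail once $p>(1-\bar\eta)\mu$. For large thresholds, in the
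windows of load described above, the form of the tail is set by the dimension $j$ of the cheapest
long-lived jam. We have not identified the constant in front of $\ln^ju$, nor the tail in the rest of the
hysteresis interval when $\mu<1$, and our arguments do not address random graphs.

\begin{thebibliography}{99}
\bibitem{LTWW} W. E. Leland, M. S. Taqqu, W. Willinger and D. V. Wilson, IEEE/ACM Trans. Netw. {\bf 2}, 1 (1994).
\bibitem{C94} I. Csabai, J. Phys. A {\bf 27}, L417 (1994).
\bibitem{CB97} M. E. Crovella and A. Bestavros, IEEE/ACM Trans. Netw. {\bf 5}, 835 (1997).
\bibitem{crit} M. Takayasu, H. Takayasu and T. Sato, Physica A {\bf 233}, 824 (1996); R. V. Sol\'e and S. Valverde, Physica A {\bf 289}, 595 (2001).
\bibitem{JT} P. R. Jelenkovi\'c and J. Tan, arXiv:0709.1138.
\bibitem{EGM05} P. Echenique, J. G\'omez-Garde\~nes and Y. Moreno, Europhys. Lett. {\bf 71}, 325 (2005).
\bibitem{DDBM} D. De Martino, L. Dall'Asta, G. Bianconi and M. Marsili, {\em Congestion phenomena on complex networks}, arXiv:0808.0584.
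\bibitem{DDBM2} D. De Martino, L. Dall'Asta, G. Bianconi and M. Marsili, {\em A minimal model for congestion phenomena on complex networks}, arXiv:0906.3945.
\bibitem{BS20} S. Banerjee and A. Sankararaman, arXiv:2005.13051; the model is due to A. Sankararaman, F. Baccelli and S. Foss, arXiv:1710.09797.
\bibitem{DM95} J. G. Dai and S. P. Meyn, IEEE Trans. Automat. Control {\bf 40}, 1889 (1995).
\bibitem{GM} D. Gamarnik and S. Meyn, arXiv:math/0612544.
\bibitem{CT85} C. Cocozza-Thivent, Z. Wahrsch. Verw. Gebiete {\bf 70}, 509 (1985).
\bibitem{M71} P.-A. Meyer, in {\em S\'eminaire de Probabilit\'es V}, Lecture Notes in Math. {\bf 191} (Springer, 1971), p. 191; T. C. Brown and M. G. Nair, J. Appl. Probab. {\bf 25}, 210 (1988).
\bibitem{BKR} J. van den Berg and H. Kesten, J. Appl. Probab. {\bf 22}, 556 (1985); D. Reimer, Combin. Probab. Comput. {\bf 9}, 27 (2000).
\bibitem{BSU} B. Bollob\'as, P. Smith and A. J. Uzzell, arXiv:1209.4339.
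\bibitem{N86} A. J. Noest, Phys. Rev. Lett. {\bf 57}, 90 (1986).
\bibitem{G86} P. G\'acs, J. Comput. Syst. Sci. {\bf 32}, 15 (1986).
\bibitem{T80} A. L. Toom, in {\em Multicomponent Random Systems}, edited by R. L. Dobrushin and Ya. G. Sinai (Dekker, New York, 1980), p. 549.
\bibitem{GT} P. G\'acs and I. T\"orm\"a, arXiv:1809.09503.
\bibitem{J57} J. R. Jackson, Oper. Res. {\bf 5}, 518 (1957).
\end{thebibliography}

\end{document}
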